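# Sensitivity of the impulse response of bilinear systems to errors in the transfer functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulse response of a bilinear system is formed from values of its Volterra kernels on sets of measure zero. We determine how strongly it can react to an $\mathcal H_2$ error $\eta$ in the transfer functions. The systems start at rest and have arbitrary order. The numerical range of the dynamic matrix lies in a fixed compact convex set $K$ in the open left half-plane, symmetric about the real axis and not a point, and the other coefficients obey fixed norm bounds. First, we give a linear formula that recovers the response to an impulse of area $\mu$ with $L^2$ error at most
$$
(1+o(1))\,\eta\,\frac{\exp\big(\tfrac32(\kappa\mu^2\log(1/\eta))^{1/3}\big)}{\big(2\sqrt3\,\pi\kappa\log(1/\eta)\big)^{1/2}},\qquad \eta\to0,
$$
where $\kappa$ is a conformal constant of $K$. Next, we show that the same expression bounds the output of every such system of $\mathcal H_2$ norm at most $\eta$, for all inputs of $L^1$ norm at most $\mu$. Last, we construct systems of order at most $\log^4(1/\eta)$ which show that both bounds are asymptotically exact, even if nonlinear recovery is allowed.

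**Key words.** bilinear systems, impulse response, Volterra kernels, $\mathcal H_2$ norm, optimal recovery, model order reduction

**AMS subject classifications.** 93C10, 93A15, 30E10, 41A63

## 1. Introduction

Bilinear systems are a standard model for processes in which the control changes a rate [8]. Their Volterra series provides kernels and multivariable transfer functions [13], and hence an $\mathcal H_2$ norm [14]. Widely used reduction methods aim to make the error small in this norm [1, 5]. It is therefore important to know which responses a small $\mathcal H_2$ error controls.

We study real systems with $m$ inputs and $p$ outputs,
$$
\dot x(t)=Ax(t)+\sum_{j=1}^mN_ju_j(t)x(t)+Bu(t),\qquad x(0)=0,\qquad y(t)=Cx(t),\tag{1.1}
$$
where $x(t)\in\mathbb R^n$. The derivations are carried out for a single-input single-output (SISO) system $\Sigma=(A,N,b,c)$ with $y=c^{\mathsf T}x$. The multivariable (MIMO) case is deduced afterwards.

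For a linear system, the $\mathcal H_2$ norm equals the $L^2$ norm of the impulse response. Cruz Varona and Gebhart [3] derived the impulse response of (1.1) and found that it consists of kernel values on the boundary of the kernel domains, weighted by $1/k!$. Related weights arise in impulse invariant discretization [2]. The multidimensional Laplace transform ignores boundary values, and [3] concludes that its inverse does not deliver the impulse response. Exact transfer functions do determine these values by continuity, but that argument gives no accuracy once the transfer functions contain an error.

The closest quantitative result known to us is due to Redmann [11, Theorem 4.1]. Under a mean square stability condition,
$$
\sup_{t\ge0}|y(t)|\le\|\Sigma\|_{\mathcal H_2}\,\exp\big(\tfrac12\|u\|_{L^2}^2\big)\,\|u\|_{L^2}.
$$
This needs no bound on the coefficients. However, a rectangular pulse of area $\mu$ and width $\varepsilon$ has energy $\mu^2/\varepsilon$, so the estimate diverges in the impulse limit.

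Our contribution is to determine how far the conclusion of [3] can be improved. We consider systems of arbitrary order with bounded coefficients, with the numerical range of $A$ confined to a set $K$ as in the abstract. For an $\mathcal H_2$ error $\eta\to0$, the smallest achievable worst-case $L^2$ error in the impulse response is asymptotically equal to $\eta\Lambda$, where
$$
\Lambda=\frac{\exp\big(\tfrac32(\kappa\mu^2L)^{1/3}\big)}{(2\sqrt3\,\pi\kappa L)^{1/2}},\qquad L=\log\frac1\eta .\tag{1.2}
$$
The loss $\Lambda$ grows more slowly than every positive power of $1/\eta$ and faster than every power of $L$. The formula does not involve the bounds on $N$, $b$ and $c$. It also gives the worst-case output error over all inputs of $L^1$ norm at most $\mu$.

Several tools are borrowed. Truncating an expansion at a degree proportional to $\log(1/\eta)$ is familiar from stable analytic continuation, where it yields power laws in one variable [4, 6]. Our basis combines Szegő's square root weight with the idea behind Ganelius's Faber rational functions (see [12]). Truncation by total degree is standard in tensor product approximation, and the reduction of a recovery lower bound to zero data is standard in optimal recovery [7]. Here the relevant number of variables grows like $L^{1/3}$. The one-variable estimates must be accurate enough to survive that many tensor powers, and the extremal kernels must come from one bilinear system with bounded coefficients.

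Section 2 fixes the setting and Section 3 constructs the basis. The upper bounds are derived in Section 4. Section 5 contains the examples and the main result, Theorem 5.2, and Section 6 concludes.

## 2. Background on impulse responses and the $\mathcal H_2$ norm

Unless indicated otherwise, vectors carry the Euclidean norm, matrices the spectral norm, measures the total variation norm, and functions the $L^2$ norm on the positive orthant.

### 2.1. Regular kernels and impulse response

We write
$$
h_k(t_1,\dots,t_k)=c^{\mathsf T}e^{At_k}Ne^{At_{k-1}}\cdots Ne^{At_1}b,\qquad t_1,\dots,t_k\ge0,
$$
for the regular kernels, extended by continuity to the closed orthant. For $u\in L^1(0,\infty)$ the output is $y=\sum_{k\ge1}y_k$, with
$$
y_k(t)=\int_{0<\tau_1<\dots<\tau_k<t}h_k(\tau_2-\tau_1,\dots,\tau_k-\tau_{k-1},t-\tau_k)\,u(\tau_1)\cdots u(\tau_k)\,d\tau.\tag{2.1}
$$
By [3, Section 4.1], the outputs for the pulses $u=(\mu/\varepsilon)\mathbf 1_{[0,\varepsilon]}$ converge at every $t>0$, as $\varepsilon\to0$, to the *impulse response*
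$$
g(t)=\sum_{k\ge1}g_k(t),\qquad g_k(t)=\frac{\mu^k}{k!}\,h_k(0,\dots,0,t).\tag{2.2}
$$
The Laplace transform of $h_k$ is the regular transfer function
$$
G_k(s_1,\dots,s_k)=c^{\mathsf T}(s_kI-A)^{-1}N\cdots N(s_1I-A)^{-1}b .
$$
The $\mathcal H_2$ norm, which may be infinite, is given by
$$
\|\Sigma\|_{\mathcal H_2}^2=\sum_{k\ge1}\frac1{(2\pi)^k}\int_{\mathbb R^k}|G_k(\mathrm i\omega)|^2\,d\omega=\sum_{k\ge1}\|h_k\|^2 .
$$
Knowing the transfer functions up to an $\mathcal H_2$ error $\eta$ thus amounts to knowing functions $\tilde h_k\in L^2((0,\infty)^k)$ with
$$
\sum_{k\ge1}\|\tilde h_k-h_k\|^2\le\eta^2.\tag{2.3}
$$

### 2.2. System class and worst-case errors

Throughout, $K$ is a compact convex subset of the open left half-plane $\mathbb C_-$ that is symmetric about the real axis and has more than one point. We put $\alpha=-\max_{z\in K}\operatorname{Re}z>0$, so that $-\alpha\in K$. We also fix $\nu,\rho,\mu>0$. Constants, including those implied by $O(\cdot)$, and the rates in $o(1)$ as $\eta\to0$ depend only on $K,\nu,\rho,\mu$.

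**Definition 2.1 (System class).** The class $\mathcal S=\mathcal S(K,\nu,\rho)$ consists of all real SISO systems, of any order $n$, with
$$
W(A):=\{v^*Av:\ v\in\mathbb C^n,\ \|v\|=1\}\subset K,\qquad\|N\|\le\nu,\qquad\|b\|\,\|c\|\le\rho .
$$

For normal $A$, the first condition says that the eigenvalues lie in $K$. In general it implies
$$
\|e^{At}\|\le e^{-\alpha t}\quad(t\ge0),\qquad\|(zI-A)^{-1}\|\le\frac1{\operatorname{dist}(z,K)}\quad(z\notin K).\tag{2.4}
$$

**Definition 2.2 (Worst-case errors).** We set
$$
\begin{aligned}
\mathcal E_{\rm imp}(\eta)&=\sup\{\|g\|:\ \Sigma\in\mathcal S,\ \|\Sigma\|_{\mathcal H_2}\le\eta\},\\
\mathcal E_{\rm out}(\eta)&=\sup\{\|y\|:\ \Sigma\in\mathcal S,\ \|\Sigma\|_{\mathcal H_2}\le\eta,\ \|u\|_{L^1}\le\mu\},\\
\mathcal E_{\rm rec}(\eta)&=\inf_{\mathcal R}\,\sup\{\|\mathcal R(\tilde h)-g\|:\ \Sigma\in\mathcal S,\ \tilde h=(\tilde h_k)\text{ satisfies (2.3)}\}.
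\end{aligned}
$$
The infimum runs over all maps $\mathcal R$ from data to $L^2(0,\infty)$. They may be nonlinear and may depend on $K,\nu,\rho,\mu,\eta$.

Fatou's lemma, applied to the rectangular pulses, gives the first of the inequalities
$$
\mathcal E_{\rm imp}\le\mathcal E_{\rm out},\qquad\mathcal E_{\rm imp}\le\mathcal E_{\rm rec}.\tag{2.5}
$$
For the second, let $\|\Sigma\|_{\mathcal H_2}\le\eta$. The zero data are then admissible for both systems $(A,N,b,\pm c)$, and $\mathcal R(0)$ is at distance at least $\|g\|$ from $g$ or from $-g$.

### 2.3. The constant $\kappa$ and the factor $\Lambda$

The domain $\mathbb C_-\setminus K$ is conformally equivalent to an annulus $e^{-V}<|w|<1$ with $0<V<\infty$. Let $\Phi$ be the unique conformal map onto it that takes the imaginary axis to the unit circle and $\infty$ to $1$. By reflection, $\Phi$ extends to a conformal map of the complement of $K\cup(-K)$ in the Riemann sphere onto $e^{-V}<|w|<e^V$. Uniqueness and reflection give
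$$
\Phi(\bar s)=\overline{\Phi(s)},\qquad\Phi(-s)=\frac1{\Phi(s)},\qquad\Phi(s)=1+\frac as+O(s^{-2})\quad(s\to\infty).\tag{2.6}
$$
The number $a$ is real and nonzero, and it is positive because $|\Phi|<1$ on $\mathbb C_-\setminus K$. We define
$$
\boxed{\ \kappa=\kappa(K)=a/V.\ }
$$

**Remark 2.3 (Discs and intervals).** For the disc with center $-z_0$ and radius $r<z_0$, put $s_0=(z_0^2-r^2)^{1/2}$. Then $\Phi(s)=(s+s_0)/(s-s_0)$ and $\kappa=2s_0/\operatorname{arcosh}(z_0/r)$.

The interval $K=[-\beta,-\alpha]$ corresponds to symmetric $A$. Here $\log\Phi$ maps the upper half-plane onto a rectangle, and the Schwarz–Christoffel formula gives $\Phi'/\Phi=-a\,((s^2-\alpha^2)(s^2-\beta^2))^{-1/2}$. Integration over $[-\alpha,0]$ yields $\kappa=\beta/\mathbf K(\alpha/\beta)$, where $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus. In particular, $\kappa/\beta\to2/\pi$ as $\alpha/\beta\to0$.

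The subsystem of index $k=d+1$ will contribute the factor
$$
\gamma_d=\frac{\mu^{d+1}}{(d+1)!}\left(\frac{(\kappa L)^d}{d!}\right)^{1/2}.\tag{2.7}
$$
To sum the squares, put $X=(\kappa\mu^2L)^{1/3}$ and $P_d=e^{-X}X^d/d!$. Then $\gamma_d^2=\mu^2e^{3X}P_d^3/(d+1)^2$. Stirling's formula gives
$$
P_d\sim(2\pi X)^{-1/2}e^{-(d-X)^2/(2X)}
$$
uniformly for $|d-X|\le X^{3/5}$. The remaining Poisson probabilities $P_d$ sum to $O(\exp(-X^{1/5}/3))$. Therefore
$$
\sum_{d\ge0}\frac{P_d^3}{(d+1)^2}\sim X^{-2}(2\pi X)^{-3/2}\Big(\frac{2\pi X}3\Big)^{1/2}=\frac1{2\sqrt3\,\pi X^3}.
$$
For large $L$ the range $|d-X|\le X^{3/5}$ lies within $1\le d\le L^{2/5}$. With $\Lambda$ from (1.2), we obtain
$$
\boxed{\ \sum_{d\ge0}\gamma_d^2\ \sim\sum_{1\le d\le L^{2/5}}\gamma_d^2\ \sim\ \Lambda^2.\ }\tag{2.8}
$$

## 3. A basis adapted to the numerical range

Both the recovery formula and the examples are built from one family of functions. When $K$ is a disc, these are the Laguerre functions.

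### 3.1. Representation in the frequency domain

The function $-\Phi'$ has a holomorphic square root on $\mathbb C\setminus(K\cup(-K))$. Indeed, a smooth Jordan curve around $K$ or around $-K$ has turning number $\pm1$, and so does its image under $\Phi$. The winding number of $\Phi'$ along such a curve is therefore even, and these curves generate the fundamental group.

Let $\psi$ be the root with $\psi(s)=\sqrt a/s+O(s^{-2})$. Differentiating (2.6) and comparing signs at infinity gives $\psi(\bar s)=\overline{\psi(s)}$ and $\psi(-s)=-\psi(s)/\Phi(s)$. Hence the functions
$$
F_j=\Phi^{-j}\psi\quad(j\in\mathbb Z)\qquad\text{satisfy}\qquad F_j(\bar s)=\overline{F_j(s)},\quad F_j(-s)=-F_{1-j}(s).\tag{3.1}
$$
Since $|\psi|^2=|\Phi'|$, the substitution $w=\Phi(\mathrm i\omega)$ shows that $(F_j)_{j\in\mathbb Z}$ is an orthonormal basis of $L^2(\mathrm i\mathbb R,d\omega/2\pi)$.

We need contours close to $K$. Let $\chi(\zeta)=c_K\zeta+O(1)$, with $c_K>0$, map $|\zeta|>1$ conformally onto $\mathbb C\setminus K$. Let $\Gamma_r$ be the positively oriented image of $|\zeta|=r$, and fix $r_0>1$ with $\Gamma_{r_0}\subset\mathbb C_-$. Uniformly for $1<r\le r_0$,
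$$
e^{-V}\le|\Phi|\le e^{-V+O(r-1)}\ \text{ on }\Gamma_r,\qquad
\int_{\Gamma_r}|\psi|\,|dz|=O(1),\qquad
\operatorname{dist}(\Gamma_r,K)\ge c_K\frac{(r-1)^2}r.\tag{3.2}
$$

For the first estimate, note that $|\Phi\circ\chi|\to e^{-V}$ as $|\zeta|\to1$. By reflection, $\Phi\circ\chi$ extends holomorphically across the unit circle, so its derivative is bounded on $1\le|\zeta|\le r_0$.

The same fact bounds $\int_{\Gamma_r}|\psi|^2|dz|=\int_{|\zeta|=r}|(\Phi\circ\chi)'|\,|d\zeta|$. The second estimate then follows from the Cauchy–Schwarz inequality, because the curves $\Gamma_r$ have bounded length. If $K$ is a segment, they are ellipses. Otherwise $\partial K$ is a rectifiable Jordan curve. We then invert about an interior point of $K$ and use that a conformal map of the disc onto the inside of a rectifiable Jordan curve has its derivative in the Hardy space $H^1$ [10, Theorem 6.8].

For the third estimate, let $z\in K$. The function $\xi\mapsto c_K/(\chi(1/\xi)-z)=\xi+O(\xi^2)$ is univalent in the unit disc. By Koebe's growth theorem [9], its modulus is at most $|\xi|/(1-|\xi|)^2$.

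### 3.2. Representation in the time domain

The inverse Fourier transforms $e_j$ of the $F_j$ form a real orthonormal basis of $L^2(\mathbb R)$. Closing the inversion contour to the left and using (3.1), we find for $t>0$
$$
e_j(t)=f_j(t),\qquad e_j(-t)=-f_{1-j}(t),\qquad\text{where}\quad f_j(t):=\frac1{2\pi\mathrm i}\oint_{\Gamma_r}F_j(z)e^{zt}\,dz .
$$
The last integral does not depend on $r$ and is also defined at $t=0$. With inner products on $(0,\infty)$, we have
$$
\langle f_i,f_j\rangle+\langle f_{1-i},f_{1-j}\rangle=\delta_{ij},\qquad f_j(0)+f_{1-j}(0)=\sqrt a.\tag{3.3}
$$
The first identity is the orthonormality of the $e_j$. For the second, integrate $F_j$ over a large circle, deform the circle into contours around $K$ and $-K$, and apply (3.1).

Let $\theta=\max_{\Gamma_{r_0}}|\Phi|<1$. The choice $r=r_0$ gives
$$
\|f_j\|+|f_j(0)|=O(\theta^{|j|})\qquad(j\le0).\tag{3.4}
$$
Together with (3.3), this shows that $f_j(0)=\sqrt a+O(\theta^j)$ for $j\ge1$.

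For $j\ge1$, the measures $F_j(z)\,dz/(2\pi\mathrm i)$ on $\Gamma_r$ have norm $O(e^{jV})$ by (3.2). A weak-$*$ limit along a sequence $r\downarrow1$ is a complex measure $\sigma_j$ on $K$. It obeys the same bound and satisfies $f_j(t)=\int_Ke^{zt}\,d\sigma_j(z)$.

We collect the nonpositive indices into one function:
$$
\varphi_0=\sum_{j\le0}f_j,\qquad\varphi_j=f_j\quad(j\ge1).
$$
The functions $\varphi_j$ with $j\ge1$ are restrictions of orthonormal functions, so $\|\sum_{j\ge1}x_j\varphi_j\|^2\le\sum_{j\ge1}x_j^2$ for real $x_j$. For $i\le0<j$, equations (3.3) and (3.4) give
$$
|\langle f_i,f_j\rangle|\le\min(\|f_i\|,\|f_{1-j}\|)=O(\theta^{(|i|+j)/2}).
$$
Thus the numbers $\epsilon_j=|\langle\varphi_0,\varphi_j\rangle|$, $j\ge1$, are summable. Put $\epsilon_0=\|\varphi_0\|^2+\sum_{j\ge1}\epsilon_j$. The inequality $2|x_0x_j|\le x_0^2+x_j^2$ then yields $\|\sum_{j\ge0}x_j\varphi_j\|^2\le\sum_{j\ge0}(1+\epsilon_j)x_j^2$.

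### 3.3. Expansion of the matrix exponential

Let $W(A)\subset K$ and $R_j=\int_0^\infty f_j(t)e^{At}\,dt$. For $j\le0$, equations (2.4) and (3.4) give $\|R_j\|=O(\theta^{|j|})$. For $j\ge1$ we apply Parseval's identity, use $\overline{F_j}=-F_{1-j}$ on the imaginary axis, and close the contour to the left:
$$
R_j=-\frac1{2\pi\mathrm i}\oint_{\Gamma_r}\Phi(z)^{j-1}\psi(z)(zI-A)^{-1}\,dz .
$$
With $r=1+(r_0-1)/j$, equations (2.4) and (3.2) give $\|R_j\|=O(j^2e^{-jV})$.

The $R_j$ are the coefficients of the resolvent in the basis $(F_j)$. Hence
$$
\psi(s)^{-1}(sI-A)^{-1}=\sum_{j\in\mathbb Z}R_j\Phi(s)^{-j}\qquad(s\in\mathrm i\mathbb R).
$$
The series converges uniformly, so we may let $s\to\infty$ and obtain $\sqrt a\sum_jR_j=I$. We have proved the following.

> **Proposition 3.1.** The real functions $\varphi_j$, $j\ge0$, depend only on $K$ and have these properties.
>
> (a) There are $\epsilon_j\ge0$ with $D:=\sum_j\epsilon_j<\infty$ such that, for finitely supported real sequences,
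> $$\Big\|\sum_{j\ge0}x_j\varphi_j\Big\|^2\le\sum_{j\ge0}(1+\epsilon_j)x_j^2,\qquad\Big\|\sum_{j\ge1}x_j\varphi_j\Big\|^2\le\sum_{j\ge1}x_j^2 .$$
>
> (b) For $j\ge1$, we have $\varphi_j(0)=\sqrt a+O(\theta^j)$ and $\varphi_j(t)=\int_Ke^{zt}\,d\sigma_j(z)$ with $\|\sigma_j\|=O(e^{jV})$.
>
> (c) If $W(A)\subset K$, then the matrices $T_j=\sqrt a\int_0^\infty\varphi_j(t)e^{At}\,dt$ satisfy
> $$\sum_{j\ge0}T_j=I,\qquad\|T_j\|\le C_1(j+1)^2e^{-jV},$$
> where $C_1$ depends only on $K$.

## 4. Recovery of the impulse response from the frequency domain

### 4.1. Boundary values of the $k$-th subsystem

Let $d=k-1\ge1$. For an integer $J\ge\max(1,1/V)$, define the filter
$$
w_{d,J}(\tau)=a^{d/2}\sum_{\mathbf j\in\mathbb N_0^d,\ |\mathbf j|\le J}\varphi_{j_1}(\tau_1)\cdots\varphi_{j_d}(\tau_d),\qquad|\mathbf j|=j_1+\dots+j_d .
$$
Integration against this filter will replace evaluation at $\tau=0$.

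**Amplification of errors.** Tensor powers of a contraction between Hilbert spaces are contractions. Proposition 3.1(a) therefore gives the first inequality in
$$
\|w_{d,J}\|^2\le a^d\sum_{|\mathbf j|\le J}\prod_{\ell=1}^d(1+\epsilon_{j_\ell})\le\frac{a^d\,(J+d(1+D))^d}{d!}.\tag{4.1}
$$
For the second, divide $[0,\infty)$ into consecutive intervals $I_0,I_1,\dots$ of lengths $1+\epsilon_j$, so that $I_j\subset[0,j+1+D]$. The boxes $I_{j_1}\times\dots\times I_{j_d}$ with $|\mathbf j|\le J$ are disjoint and lie in the simplex $\{v\ge0:\sum_\ell v_\ell\le J+d(1+D)\}$. It remains to compare volumes.

**Truncation error.** Consider any function
$$
h(\tau,t)=c^{\mathsf T}e^{At}N^{(d)}e^{A\tau_d}\cdots N^{(1)}e^{A\tau_1}b\tag{4.2}
$$
with $W(A)\subset K$, $\|N^{(\ell)}\|\le\nu$ and $\|b\|\|c\|\le\rho$. By Proposition 3.1(c),
$$
h(0,t)-\int w_{d,J}(\tau)h(\tau,t)\,d\tau=\sum_{|\mathbf j|>J}c^{\mathsf T}e^{At}N^{(d)}T_{j_d}\cdots N^{(1)}T_{j_1}b .
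$$
For $|\mathbf j|>J\ge1/V$ we have $e^{-V|\mathbf j|}\le e^{1-VJ}e^{-|\mathbf j|/J}$. The $L^2$ norm of the right-hand side is thus at most
$$
\frac{\rho}{\sqrt{2\alpha}}\,e^{1-VJ}\Big(\nu C_1\sum_{j\ge0}(j+1)^2e^{-j/J}\Big)^d\le C_2\,e^{-VJ}(C_3J^3)^d .
$$

**Choice of the cutoff.** For $1\le d\le L$ we take
$$
J_d=\Big\lceil\frac{L+4d\log L}V\Big\rceil,\qquad w_d=w_{d,J_d}.
$$
Then $J_d=O(L\log L)$, so $C_3J_d^3\le L^4$ for large $L$. The truncation error is therefore at most $C_2e^{-L}=C_2\eta$. For large $L$ we also have $a(J_d+d(1+D))\le\kappa(L+5d\log L)$, which we insert into (4.1).

> **Proposition 4.1.** For sufficiently small $\eta$, all $1\le d\le L$ and all $h$ of the form (4.2),
> $$\Big\|h(0,\cdot)-\int w_d(\tau)h(\tau,\cdot)\,d\tau\Big\|\le C_2\eta,\qquad\|w_d\|^2\le\frac{(\kappa L)^d}{d!}\Big(1+\frac{5d\log L}L\Big)^d.$$

For $d=0$ we let $w_0$ act as the identity and put $\|w_0\|=1$.

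### 4.2. Summation over the subsystems

From data satisfying (2.3), we form
$$
\boxed{\ \tilde g(t)=\sum_{0\le d\le L}\frac{\mu^{d+1}}{(d+1)!}\int_{(0,\infty)^d}w_d(\tau)\,\tilde h_{d+1}(\tau,t)\,d\tau .\ }\tag{4.3}
$$
By Parseval's identity, the Laplace transform of each term is a weighted integral of the given transfer function over its first $d$ frequencies.

The error $\tilde g-g$ has three parts. The omitted subsystems contribute at most
$$
\frac\rho{\sqrt{2\alpha}}\sum_{d>L}\frac{\mu^{d+1}\nu^d}{(d+1)!}=o(\eta).\tag{4.4}
$$
The truncation errors of Proposition 4.1 contribute at most $C_2e^\mu\eta$. By the Cauchy–Schwarz inequality, first in $\tau$ and then in $d$, the data errors contribute at most $\eta Q$, where
$$
Q^2=\sum_{0\le d\le L}\Big(\frac{\mu^{d+1}}{(d+1)!}\Big)^2\|w_d\|^2\le\sum_{0\le d\le L}\gamma_d^2\Big(1+\frac{5d\log L}L\Big)^d .
$$
For $d\le L^{2/5}$, the last factor is at most $\exp(5L^{-1/5}\log L)=1+o(1)$. For $L^{2/5}<d\le L$ and large $L$, the bound $d!\ge(d/e)^d$ shows that the whole summand is at most
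$$
\mu^2\Big(\frac{e^3\kappa\mu^2L(1+5\log L)}{d^3}\Big)^d\le\mu^22^{-d}.
$$
By (2.8), and since $\Lambda\to\infty$, it follows that $Q\le(1+o(1))\Lambda$. Hence $\|\tilde g-g\|\le(1+o(1))\eta\Lambda$.

### 4.3. Integrable inputs

Now let $\Sigma\in\mathcal S$ satisfy $\|\Sigma\|_{\mathcal H_2}\le\eta$, and let $\|u\|_{L^1}\le\mu$. Minkowski's integral inequality, applied to (2.1), gives
$$
\|y_{d+1}\|\le\frac{\mu^{d+1}}{(d+1)!}\,\sup_{v\in[0,\infty)^d}\|h_{d+1}(v,\cdot)\| .
$$
The shifted kernel $h_{d+1}(v+\tau,t)$ has the form (4.2) with $N^{(\ell)}=Ne^{Av_\ell}$, and its norm is at most $\|h_{d+1}\|$. For $d\le L$, Proposition 4.1 therefore yields
$$
\|h_{d+1}(v,\cdot)\|\le\|w_d\|\,\|h_{d+1}\|+C_2\eta.\tag{4.5}
$$
The terms with $d>L$ are again bounded by (4.4). Summing over $d$ gives $\|y\|\le\eta Q+O(\eta)$. This completes the proof of both upper bounds.

> **Theorem 4.2 (Upper bounds).** As $\eta\to0$,
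> $$\mathcal E_{\rm rec}(\eta)\le(1+o(1))\,\eta\Lambda,\qquad\mathcal E_{\rm out}(\eta)\le(1+o(1))\,\eta\Lambda .$$
> The first bound is achieved by the linear formula (4.3).

## 5. Construction of worst-case systems

The Cauchy–Schwarz step in Section 4.2 is sharp when the kernels are proportional to the filters. We now build a system in $\mathcal S$ whose kernels are close enough to this shape. Throughout the section, $L$ is sufficiently large.

### 5.1. Finite realization of the basis functions

Let $1\le j\le L/V$. The Laguerre functions with Laplace transforms $\sqrt2\,(s-1)^\ell/(s+1)^{\ell+1}$, $\ell\ge0$, form an orthonormal basis of $L^2(0,\infty)$. In this basis, $e^{zt}$ has the coefficients
$$
v_\ell(z)=\frac{\sqrt2}{1-z}\Big(\frac{z+1}{z-1}\Big)^\ell .
$$
On $K$ they satisfy $|v_\ell|\le\sqrt2\,q^\ell$ for some $q\in(0,1)$. Put $\ell_0=\lceil2L/\log(1/q)\rceil$ and $v=(1,v_0,\dots,v_{\ell_0-1})$.

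The vector $\int v\,d\sigma_j$ lies in the convex hull of the compact set
$$
\{\|\sigma_j\|\,\zeta\,v(z):\ |\zeta|=1,\ z\in K\}\subset\mathbb C^{\ell_0+1}.
$$
By Carathéodory's theorem, there is a measure $\hat\sigma_j$ on $K$ with at most $2\ell_0+3$ atoms, with $\|\hat\sigma_j\|\le\|\sigma_j\|$, and with the same integral of $v$. Put $\hat\varphi_j(t)=\operatorname{Re}\int e^{zt}\,d\hat\sigma_j(z)$. Since $\varphi_j$ is real,
$$
\hat\varphi_j(0)=\varphi_j(0),\qquad\|\hat\varphi_j-\varphi_j\|=O(e^{jV}q^{\ell_0})=O(\eta).
$$
Proposition 3.1(a) now gives
$$
\Big\|\sum_{1\le j\le L/V}x_j\hat\varphi_j\Big\|\le\big(1+O(\eta\sqrt L)\big)\|x\|\le\Big(1+\frac1L\Big)\|x\|.\tag{5.1}
$$

A term $\operatorname{Re}(\xi e^{zt})$ is realized by the real normal matrix
$$
\begin{pmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{pmatrix},
$$
with input and output vectors of norm $|\xi|^{1/2}$. Taking the direct sum over the atoms of $e^{-jV}\hat\sigma_j$, we obtain
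$$
\hat\varphi_j(t)=e^{jV}c_j^{\mathsf T}e^{A_jt}b_j,\qquad\|b_j\|,\ \|c_j\|=O(1).\tag{5.2}
$$
Here $A_j$ is real and normal, has order $O(L)$, and has its eigenvalues in $K$.

### 5.2. Choice of the kernels

Set
$$
M=\lfloor L^{2/5}\rfloor,\qquad j_0=\lceil\log^2L\rceil,\qquad J=\Big\lfloor\frac{L-\sqrt L}V\Big\rfloor .
$$
For $1\le d\le M$, let $S_d$ be the set of all $\mathbf j\in\mathbb N^d$ with $j_1,\dots,j_d\ge j_0$ and $|\mathbf j|\le J$. Since $Mj_0=o(\sqrt L)$, its cardinality is
$$
n_d=\binom{J-dj_0+d}{d}=\frac{(L/V)^d}{d!}\big(1+O(L^{-1/2})\big)^d=(1+o(1))\frac{(L/V)^d}{d!},
$$
uniformly in $d\le M$. Define
$$
p_d(\tau)=n_d^{-1/2}\sum_{\mathbf j\in S_d}\hat\varphi_{j_1}(\tau_1)\cdots\hat\varphi_{j_d}(\tau_d),\qquad\lambda=\Big(1+\frac1L\Big)^M=1+o(1).
$$
We estimate $\|p_d\|$ by the $d$-th tensor power of (5.1). For $p_d(0)$ we use Proposition 3.1(b) and $M\theta^{j_0}\to0$. Uniformly in $d\le M$, this gives
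$$
\|p_d\|\le\lambda,\qquad p_d(0)=(1+o(1))(a^dn_d)^{1/2}=(1+o(1))\Big(\frac{(\kappa L)^d}{d!}\Big)^{1/2}.\tag{5.3}
$$

Let $\xi_1,\dots,\xi_M\ge0$ satisfy $\sum_d\xi_d^2=1$. We prescribe the kernels
$$
h_{d+1}(\tau,t)=\frac{\eta\,\xi_d}\lambda\,p_d(\tau)\,\sqrt{2\alpha}\,e^{-\alpha t}\qquad(1\le d\le M),\tag{5.4}
$$
and let all other kernels vanish. By (2.2), (2.7) and (5.3), a system with these kernels satisfies
$$
\|\Sigma\|_{\mathcal H_2}\le\eta,\qquad\|g\|=(1+o(1))\,\eta\sum_{d=1}^M\xi_d\gamma_d.\tag{5.5}
$$
If $\xi_d$ is chosen proportional to $\gamma_d$, then (2.8) gives $\|g\|\sim\eta\Lambda$.

### 5.3. Bilinear realization

We use one state block $x_{d,s,j}$, of the size of $A_j$, for each integer triple with $1\le d\le M$ and $j_0\le j\le s\le J$. The index $d$ counts the factors of $p_d$ used so far, $s$ is the sum of their indices, and $j$ is the latest index. We add one scalar state $x_*$. With $\delta=L^{-3}$, the system is
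$$
\begin{aligned}
\dot x_{1,s,j}&=A_jx_{1,s,j}+\delta\,\mathbf 1_{\{s=j\}}\,b_j\,u,\\
\dot x_{d,s,j}&=A_jx_{d,s,j}+\delta\,u\,b_j\sum_{i}c_i^{\mathsf T}x_{d-1,s-j,i}\qquad(2\le d\le M),\\
\dot x_*&=-\alpha x_*+\delta\,u\sum_{d,s,j}\beta_{d,s}\,c_j^{\mathsf T}x_{d,s,j},\qquad y=x_*.
\end{aligned}\tag{5.6}
$$
The sums run over existing blocks only, and the weights are
$$
\beta_{d,s}=\frac{\sqrt{2\alpha}\;\eta\,\xi_d\,e^{sV}}{\lambda\,n_d^{1/2}\,\delta^{d+1}} .
$$

**Kernels.** The paths from the input through $d$ blocks to $x_*$ correspond one-to-one to the multi-indices $\mathbf j\in S_d$. By (5.2), the kernel of index $d+1$ is therefore
$$
\delta^{d+1}e^{-\alpha t}\sum_{\mathbf j\in S_d}\beta_{d,|\mathbf j|}\,e^{-V|\mathbf j|}\prod_{\ell=1}^d\hat\varphi_{j_\ell}(\tau_\ell).
$$
This is exactly (5.4), and all other kernels vanish.

**Coefficients.** The matrix $A$ is normal with eigenvalues in $K$, so $W(A)\subset K$. Since $\eta e^{JV}\le e^{-\sqrt L}$ and $M\log L=o(\sqrt L)$,
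$$
0\le\beta_{d,s}\le\sqrt{2\alpha}\,e^{-\sqrt L}L^{3(M+1)}\le1 .
$$
There are at most $MJ^2+1=O(L^{12/5})$ state blocks, and every block of $N$ has norm $O(\delta)$. Hence $\|N\|=O(L^{-3/5})$. Moreover, $\|b\|=O(\delta\sqrt J)$ and $\|c\|=1$. Thus (5.6) belongs to $\mathcal S$ for small $\eta$. Its order is $O(L^{17/5})$. The matrix $N$ is nilpotent, because it only feeds later stages of the cascade.

> **Theorem 5.1 (Examples).** For every sufficiently small $\eta$, there is a system in $\mathcal S$ of order at most $\log^4(1/\eta)$ with
> $$\|\Sigma\|_{\mathcal H_2}\le\eta,\qquad\|g\|=(1+o(1))\,\eta\Lambda .$$
> Its matrix $A$ is normal, and diagonal if $K$ is a real interval. Its matrix $N$ is nilpotent, and $\|N\|$ and $\|b\|\|c\|$ tend to zero with $\eta$.

### 5.4. Exact asymptotics of the worst-case errors

Theorem 5.1 bounds $\mathcal E_{\rm imp}$ from below, and Theorem 4.2 bounds the other two quantities from above. By (2.5), all three are asymptotically equal.

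The same arguments settle each subsystem separately. Fix $k\ge2$. Inequality (4.5) at $v=0$, together with Proposition 4.1, gives $\|g_k\|\le(1+o(1))\eta\gamma_{k-1}$, where the rate may now depend on $k$. The choice $\xi_{k-1}=1$ in (5.5) attains this bound. We have arrived at the main result.

> **Theorem 5.2.** Let $K\subset\mathbb C_-$ be compact, convex, symmetric about the real axis and not a point. Fix $\nu,\rho,\mu>0$. For the class $\mathcal S(K,\nu,\rho)$, as $\eta\to0$,
> $$\boxed{\ \mathcal E_{\rm imp}(\eta)\sim\mathcal E_{\rm out}(\eta)\sim\mathcal E_{\rm rec}(\eta)\sim\eta\,\frac{\exp\big(\tfrac32(\kappa\mu^2\log(1/\eta))^{1/3}\big)}{\big(2\sqrt3\,\pi\kappa\log(1/\eta)\big)^{1/2}} .\ }$$
> For every fixed $k\ge2$,
> $$\sup\{\|g_k\|:\ \Sigma\in\mathcal S,\ \|\Sigma\|_{\mathcal H_2}\le\eta\}\sim\eta\,\frac{\mu^k}{k!}\left(\frac{(\kappa\log(1/\eta))^{k-1}}{(k-1)!}\right)^{1/2}.$$

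#### MIMO case

For (1.1), define the class by $W(A)\subset K$, $\|B\|\|C\|\le\rho$, and $\|\sum_jv_jN_j\|\le\nu$ for all unit vectors $v\in\mathbb R^m$. The kernels are
$$
h_k^{(j_1,\dots,j_k)}(t_1,\dots,t_k)=Ce^{At_k}N_{j_k}\cdots N_{j_2}e^{At_1}B_{j_1},
$$
where $B_j$ is the $j$-th column of $B$. The number $\|h_k\|^2$ is now the sum of their squared norms. The impulse has area $\mu v$ for a fixed unit vector $v$, and $\|u\|_{L^1}=\int_0^\infty\|u(t)\|\,dt$.

For unit vectors $v^1,\dots,v^k$, the combination
$$
\sum_{j_1,\dots,j_k}v^1_{j_1}\cdots v^k_{j_k}\,h_k^{(j_1,\dots,j_k)}
$$
has the form (4.2) with $C$ in place of $c^{\mathsf T}$. Its norm is at most $\|h_k\|$ by the Cauchy–Schwarz inequality, and the data errors contract in the same way. The estimates of Section 4 hold unchanged for vector-valued outputs. We apply them with $v^\ell=v$ for the impulse, and with $v^\ell=u(\tau_\ell)/\|u(\tau_\ell)\|$ wherever the integrand of (2.1) is nonzero.

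For the lower bounds, we embed (5.6) by $N_j=v_jN$ and $B=bv^{\mathsf T}$, with $c^{\mathsf T}$ as the only nonzero row of $C$. This preserves the $\mathcal H_2$ norm and the norm of each term of the impulse response.

> **Corollary 5.3.** With these definitions, Theorem 5.2 holds for all numbers $m,p\ge1$ of inputs and outputs.

### 5.5. Connections and final remarks

The cube root in (1.2) comes from the three factorials in $\gamma_d^2$. Two of them are the square of the weight $1/k!$ derived in [3]. The third is the volume of the simplex in (4.1): the $d$ time variables have to share a total degree of about $L/V$. The error is dominated by the subsystems of index $k\approx(\kappa\mu^2L)^{1/3}$.

**Remark 5.4 (Model order reduction).** Let $\Sigma,\Sigma_r\in\mathcal S(K,\nu,\rho)$ have $\mathcal H_2$ distance at most $\eta$. Rescale each system so that $\|b\|,\|c\|\le\sqrt\rho$. Since $K$ is convex, the error system then lies in $\mathcal S(K,\nu,2\rho)$. Consequently
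$$
\|y-y_r\|\le(1+o(1))\,\eta\Lambda
$$
for the impulse of area $\mu$ and for all inputs with $\|u\|_{L^1}\le\mu$, whatever the two orders are.

Orthogonal Galerkin projection preserves $\mathcal S$, so the bound applies to it. The bound is also sharp for such projections. To see this, connect the system of Theorem 5.1 in parallel to a fixed member of $\mathcal S$ with $\|b\|\|c\|<\rho$, after balancing the norms of $b$ and $c$ in each, and project onto the fixed member. For oblique projections, membership of the reduced model in $\mathcal S$ has to be checked.

**Remark 5.5 (A bound on $A$ is needed).** Take
$$
A=\begin{pmatrix}-\beta&0\\0&-1\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad c=\begin{pmatrix}0\\1\end{pmatrix}.
$$
Then $\|\Sigma\|_{\mathcal H_2}^2=1/(4\beta)$, while $g(t)=\mu^2e^{-t}/2$ for every $\beta>0$. For the unbounded set $K=(-\infty,-1]$ and $\nu=\rho=1$, the worst-case errors therefore do not tend to zero.

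**Remark 5.6 (The order of the examples must grow).** The entries of $e^{At}$ span a subspace $\mathcal X\subset L^2(0,\infty)$ that is invariant under differentiation. The eigenvalues of $d/dt$ on $\mathcal X$ are the roots of the minimal polynomial of $A$, counted with multiplicity. For a real orthonormal basis $(q_\ell)$ of $\mathcal X$, a classical computation gives
$$
\sum_\ell q_\ell(0)^2=-2\sum_\ell\langle q_\ell',q_\ell\rangle\le2|\operatorname{tr}A| .
$$
Hence $|f(0)|^2\le2|\operatorname{tr}A|\,\|f\|^2$ for $f\in\mathcal X$. Applying this in the first $k-1$ variables of each $h_k$ and summing (2.2), we find
$$
\|g\|\le\mu\exp\big(\mu\sqrt{2|\operatorname{tr}A|}\big)\,\|\Sigma\|_{\mathcal H_2}.
$$
On $\mathcal S$ we have $|\operatorname{tr}A|=O(n)$. For bounded order the loss is thus bounded, and any family as in Theorem 5.1 needs order at least a constant times $L^{2/3}$.

## 6. Conclusions

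For bilinear systems in the class $\mathcal S$, the impulse response can be recovered from inexact transfer functions by a linear formula that does not involve the system order. An $\mathcal H_2$ error $\eta$ is amplified by at most $(1+o(1))\Lambda$. The systems (5.6) show that no method has an asymptotically smaller worst-case error, and that a single impulse is asymptotically a worst input of given $L^1$ norm for the class.

These statements concern the limit $\eta\to0$ with $K,\nu,\rho,\mu$ fixed, and we make no claim about the accuracy of (1.2) for moderate $\eta$. The least order of a worst-case system lies between constant multiples of $L^{2/3}$ and $L^{17/5}$; its exact growth is not determined here.
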